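# When Worst-Case Value-at-Risk Equals Worst-Case CVaR under Overlapping Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only overlapping marginals of a loss vector are known, worst-case Conditional Value-at-Risk (CVaR) is a convex upper bound on worst-case Value-at-Risk (VaR). We study when this bound is sharp. Suppose that the losses are bounded and that the given marginals have copula densities bounded above and away from zero. For bivariate marginals on a tree, the gap is at most a constant times the largest portfolio weight in a neighborhood of fixed radius. If the univariate densities are also bounded and all such neighborhoods carry a small enough share of the weight, the gap is exactly zero. The constants are large, but they do not depend on the tree or on the number of assets. For regular covers with subsets of bounded size, we characterize asymptotic equivalence: it holds for all such marginals if and only if the share of every neighborhood of fixed radius tends to zero. Examples show that exact equality fails beyond trees and that the characterization fails beyond regular covers.

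*Key words:* Fréchet bounds, overlapping marginals, Value-at-Risk, joint mixability, distributionally robust optimization

## 1. Introduction

Capital requirements and risk limits are often stated in terms of a quantile of the portfolio loss. This quantile depends on the joint distribution of all the assets, while data usually support only some low-dimensional marginals. The basic problem is therefore to find the largest VaR compatible with those marginals. When the marginals overlap, few sharp answers are known.

Doan et al. (2015) showed that worst-case CVaR can be computed and optimized by linear programming when the marginals are discrete and satisfy the running intersection property. They used it as an upper bound on worst-case VaR and found numerically that it improves an earlier bound. They did not determine its distance from the sharp bound. We show that, under regularity assumptions, this distance is governed by how the portfolio is spread over the graph of the cover.

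### 1.1. Problem Setup

Let $\tilde{\boldsymbol c}$ be a vector of $N$ random losses, $\boldsymbol x\in\mathbb R^N$ a portfolio, and $S=\tilde{\boldsymbol c}^T\boldsymbol x$. Short positions are allowed. Let $\mathcal E=\{\mathcal J_1,\dots,\mathcal J_R\}$ be a cover of $\{1,\dots,N\}$. For each $r$ we are given the distribution $\theta_r$ of the losses in $\mathcal J_r$. These marginals are *consistent*, meaning that they agree on intersections. The Fréchet class $\Theta$ consists of all joint distributions with these marginals. Subscripts $r$, $i$ and $ij$ on a distribution denote its marginals on $\mathcal J_r$, $\{i\}$ and $\{i,j\}$.

Fix $\alpha\in(0,1)$ and write $a=1-\alpha$. With $\mathrm{VaR}^\theta_\alpha(S)=\inf\{z:\theta(S\le z)\ge\alpha\}$ and $\mathrm{CVaR}^\theta_\alpha(S)=a^{-1}\int_\alpha^1\mathrm{VaR}^\theta_t(S)\,dt$, define

$$\mathrm{WVaR}(\boldsymbol x)=\sup_{\theta\in\Theta}\mathrm{VaR}^\theta_\alpha(S),\qquad \mathrm{WCVaR}(\boldsymbol x)=\sup_{\theta\in\Theta}\mathrm{CVaR}^\theta_\alpha(S).$$

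We study the gap $\Gamma(\boldsymbol x)=\mathrm{WCVaR}(\boldsymbol x)-\mathrm{WVaR}(\boldsymbol x)\ge0$.

The graph $\mathcal G$ of the cover joins two assets if they share a subset. The cover is *regular* if its subsets can be ordered so that each meets the union of its predecessors within a single predecessor. In that case $\mathcal G$ is chordal, and every consistent family of marginals extends to a joint distribution (Vorob'ev 1962, Kellerer 1964, Beeri et al. 1983).

A *tree cover* has subsets of size at most two and a graph without cycles. Tree covers are regular. They include the simple partition $\{\{1\},\dots,\{N\}\}$, the star cover $\{\{1,2\},\dots,\{1,N\}\}$ and the series cover $\{\{1,2\},\{2,3\},\dots,\{N-1,N\}\}$.

**Definition 1.** The marginals are *$\delta$-nondegenerate*, for $\delta\in(0,1]$, if each $\theta_r$ has a density with values in $[\delta,1/\delta]$ with respect to $\bigotimes_{i\in\mathcal J_r}\theta_i$.

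Finite tables with positive entries are nondegenerate for some $\delta$. So are arbitrary univariate distributions joined by an independence, Frank or Plackett copula.

**Definition 2.** The *local weight* of $\boldsymbol x$ at radius $w$ is

$$B_w(\boldsymbol x)=\max_i\sum_{j:\ \mathrm{dist}_{\mathcal G}(i,j)\le w}|x_j| .$$

### 1.2. Fréchet Bounds on VaR

For the simple partition, the gap is well understood. Puccetti and Rüschendorf (2014), Puccetti et al. (2013), Wang and Wang (2015) and Embrechts et al. (2015) proved, in increasing generality, that the two worst-case measures are asymptotically equivalent. They coincide when the upper tails of the marginals are *jointly mixable*, that is, can be coupled with a constant sum (Wang and Wang 2016). These arguments couple the losses freely, which overlapping marginals do not permit.

For the star cover, Rüschendorf (1991) obtained sharp bounds by conditioning on the center; see also Bernard et al. (2017). For series and general covers, Embrechts and Puccetti (2010) and Puccetti and Rüschendorf (2012) split variables between subsets, which gives bounds that need not be sharp. Padmanabhan and Natarajan (2021) gave exact linear programs for tail probabilities of Bernoulli sums on trees, and Dhara et al. (2021) treated worst-case CVaR with uncertain bivariate marginals. For other kinds of information, Zymler et al. (2013) proved exactness of CVaR approximations given two moments, and De Vecchi et al. (2026) studied neighborhoods of a reference distribution. We know of no earlier counterpart of the equivalence theorems for series, tree or general regular covers.

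Our main results concern $\delta$-nondegenerate marginals and losses in $[0,1]$. In Section 2 we find constants $w$ and $\kappa$, depending only on $\alpha$ and $\delta$, such that $\Gamma\le2B_w$ for every tree cover. If the univariate densities are at most $1/\delta$, we prove that

$$\mathrm{WVaR}(\boldsymbol x)=\mathrm{WCVaR}(\boldsymbol x)\qquad\text{whenever }\|\boldsymbol x\|_1\ge\kappa B_w(\boldsymbol x).$$

In particular, this identifies the sharp VaR bound for the sum of sufficiently many such losses under the series cover. Section 3 characterizes asymptotic equivalence for regular covers with subsets of bounded size. It also gives a weaker estimate for trees that allows unbounded losses and Gaussian copulas. Section 4 applies the results to portfolio selection, and Section 5 concludes.

## 2. Sharp VaR Bound for a Tree Cover

To make VaR as large as CVaR, we must make $S$ constant on a worst-case tail while respecting the bivariate marginals. Such a tail can be degenerate even when the given marginals are not. We first modify it so that it forgets information along the tree. We then make it forget completely within a bounded distance, so that distant parts of the portfolio can offset each other. Finally we remove the remaining bounded error.

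### 2.1. Tails and Couplings

For $b\in(0,1)$, call a joint distribution $\pi$ a *$b$-tail* if $b\pi_r\le\theta_r$ for all $r$.

**Lemma 1.** *Let the cover be regular and the losses integrable.*

*(a) $\mathrm{WCVaR}(\boldsymbol x)$ is the supremum of $\mathbb E_\pi S$ over all $a$-tails $\pi$.*

*(b) If $\pi$ is a $b$-tail and $b\,\pi(S\ge z)>a$, then $\mathrm{WVaR}(\boldsymbol x)\ge z$.*

*(c) If $\pi$ is an $a$-tail, $\theta\in\Theta$ and $\varepsilon\in(0,1)$, then $\pi^\varepsilon=(1-\varepsilon)\pi+\varepsilon\theta$ is a $b$-tail with $b=a/(1-\varepsilon\alpha)>a$.*

*Proof.* If $\pi$ is a $b$-tail, the distributions $(\theta_r-b\pi_r)/(1-b)$ are consistent and so have a joint extension. Hence $\pi$ is a $b$-tail if and only if $b\pi\le\theta$ for some $\theta\in\Theta$. This gives (b). It also gives (a), by the standard formula $\mathrm{CVaR}_\alpha^\theta(S)=\max\{\mathbb E_\pi S:a\pi\le\theta\}$. Part (c) follows from $(1-\varepsilon)/a+\varepsilon=(1-\varepsilon\alpha)/a$. $\square$

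The next lemma is a form of iterated rounding (Beck and Fiala 1981). Its scalar case is familiar in risk aggregation (Wang and Wang 2015, Embrechts et al. 2015). A proof is in Appendix A. The *oscillation* of a function is its supremum minus its infimum.

**Lemma 2.** *Let $U_1,\dots,U_n$ be random vectors with prescribed distributions. Let $g_j$ be Borel maps into $\mathbb R^d$ whose coordinates have oscillation at most $B$. For every $\varepsilon>0$ there is a coupling under which*

$$\Big\|\sum_j\big(g_j(U_j)-\mathbb Eg_j(U_j)\big)\Big\|_\infty\le dB+\varepsilon\quad\text{a.s.}$$

*If the $g_j$ are uniformly bounded and depend measurably on a parameter, the coupling can be chosen measurably in that parameter.*

The following successive approximation argument, in the spirit of the open mapping theorem, shows that it is enough to match marginals within a constant factor.

**Lemma 3.** *Let $(\nu_r)$ be a consistent family of compactly supported distributions under which $S$ has mean $m$. Let $\mathcal V$ be the set of consistent families of distributions $(\sigma_r)$ that give $S$ mean $m$ and satisfy $\frac12\nu_r\le\sigma_r\le\frac32\nu_r$. Suppose that for each $\sigma\in\mathcal V$ there is a joint distribution $\pi$ with*

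$$\pi(S=m)=1,\qquad \tfrac23\sigma_r\le\pi_r\le\tfrac43\sigma_r\quad\text{for all }r. \tag{1}$$

*Then some joint distribution with marginals $(\nu_r)$ has $S=m$ a.s.*

*Proof.* Start with $\sigma^0=\nu$. Given $\sigma^n\in\mathcal V$, choose $\pi^n$ as in (1) and set $\sigma_r^{n+1}=\nu_r+\sigma_r^n-\pi_r^n$. Since $|\sigma^n_r-\pi^n_r|\le\sigma_r^n/3\le\nu_r/2$, we have $\sigma^{n+1}\in\mathcal V$. Telescoping gives

$$\frac1T\sum_{n=0}^{T-1}\pi_r^n=\nu_r+\frac{\sigma_r^0-\sigma_r^T}{T}\longrightarrow\nu_r .$$

The averages of the $\pi^n$ are supported on a fixed compact subset of $\{S=m\}$. Any weak limit point has the required properties. $\square$

We also need exact mixing when there are no overlaps. Puccetti et al. (2013) established this for many copies of a density bounded away from zero on an interval. Appendix B proves the version used here.

**Lemma 4.** *For every $D$ there is $n_0(D)$ with the following property. If $\mu_1,\dots,\mu_N$ are distributions on $[0,1]$ with densities at most $D$, and $\|\boldsymbol x\|_1\ge n_0(D)\|\boldsymbol x\|_\infty$, then they have a coupling under which $S$ is constant.*

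### 2.2. Regenerative Tails

In this subsection, the cover consists of the edges of a tree.

**Definition 3.** A consistent family $(\nu_{ij})$ is *$\gamma$-regenerative* if there are Borel sets $H_i$, one for each vertex, with the following property. For each ordered pair of adjacent vertices $i,j$, there are a distribution $\lambda_{ij}$ and a version $K_{ij}(s,\cdot)$ of the conditional distribution of $\tilde c_j$ given $\tilde c_i=s$ under $\nu_{ij}$ such that

$$K_{ij}(s,H_j)\ge\gamma\quad\text{for all }s, \tag{2}$$

$$\gamma\lambda_{ij}\le K_{ij}(s,\cdot)\le\theta_j/\gamma\quad\text{for all }s\in H_i. \tag{3}$$

The next lemma makes any tail regenerative without changing its mean loss.

**Lemma 5.** *Let the marginals be $\delta$-nondegenerate, and let $\pi$ be a $b$-tail with $b\ge a$. Put $\gamma_0=(a\delta/2)^8$. There is a $\gamma_0$-regenerative family $\nu$ with $\nu_i=\pi_i$ at every vertex and $b\nu_{ij}\le\theta_{ij}$ on every edge.*

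*Proof.* Put $M=1/(a\delta)$, $h_0=1/(2M^2)$ and $h_1=1/(8M^3)$, so that $\gamma_0=h_1^2/(4M^2)$. Let $u_i=d\pi_i/d\theta_i\le M$ and $H_i=\{u_i\ge h_1\}$.

Fix an edge $\{i,j\}$. Densities and null sets below refer to products of $\theta_i$ and $\theta_j$. The density $P$ of $\theta_{ij}/b$ lies in $[1/M,M]$. The densities $q$ with $0\le q\le P$ and marginals $u_i,u_j$ form a closed convex subset of $L^2$, which contains the density of $\pi_{ij}$. Let $q$ be its element of least norm, and let $\nu_{ij}$ have density $q$.

*An exchange inequality.* For almost every $(s,s',t,t')$ with $q(s,t)>0$ and $q(s',t')>0$, we claim that

$$q(s,t')+q(s',t)\ge\min\{q(s,t)+q(s',t'),\,1/M\}. \tag{4}$$

Otherwise there are $\varepsilon>0$ and a set $Z$ of positive measure on which $q(s,t),q(s',t')\ge\varepsilon$ and (4) fails by at least $\varepsilon$. Project the product measure restricted to $Z$ onto $(s,t)$, $(s',t')$, $(s,t')$ and $(s',t)$. Call the resulting densities $g_1,g_2,g_3,g_4$; each is at most one.

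The function $g=g_3+g_4-g_1-g_2$ has zero marginals. Moreover, $g_1,g_2$ vanish where $q<\varepsilon$, and $g_3,g_4$ vanish where $q>1/M-\varepsilon$. Thus $q+\eta g$ is feasible for $0<\eta\le\varepsilon/2$. But $\langle q,g\rangle<0$, which contradicts minimality. This proves (4).

*Two consequences.* If $q(s,t)>0$, then (4) gives $q(s,t')+q(s',t)\ge q(s',t')/M^2$. Integrating over $(s',t')$ yields

$$u_i(s)+u_j(t)\ge2h_0\quad\text{for almost every }(s,t)\text{ with }q(s,t)>0. \tag{5}$$

Next let $h\in\{h_0,h_1\}$, and define

$$A_h=\{u_i\ge h\},\qquad C_h=\{t:\ q(s,t)>h/2\text{ for almost every }s\in A_h\}.$$

We claim that

$$\theta_i(A_h)\ge\frac1{2M},\qquad \theta_j(C_h)\ge\frac h{2M}. \tag{6}$$

The first bound follows from $1\le h+M\theta_i(A_h)$. In the same way, $T(s)=\{t:q(s,t)>h/2\}$ has measure at least $h/(2M)$ for almost every $s\in A_h$.

If $t\in T(s)\setminus T(s')$ and $t'\in T(s')\setminus T(s)$, the left side of (4) is at most $h$ and the right side exceeds $h$. Hence, for almost every $(s,s')$, one of $T(s),T(s')$ contains the other up to a null set. Draw $s_1,s_2,\dots$ independently from $\theta_i(\cdot\mid A_h)$. Almost surely, $\bigcap_nT(s_n)$ has measure at least $h/(2M)$. By Fubini's theorem its expected measure is $\theta_j(C_h)$. This proves (6).

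*Verification of (2) and (3).* For $u_i(s)>0$, take $K_{ij}(s,dt)=q(s,t)\theta_j(dt)/u_i(s)$. If $u_i(s)<h_0$, then (5) gives $K_{ij}(s,H_j)=1$. By (6), almost every $t\in C_{h_0}$ has $u_j(t)\ge h_0/(4M)=h_1$. So if $u_i(s)\ge h_0$, then

$$K_{ij}(s,H_j)\ge K_{ij}(s,C_{h_0})\ge h_0^2/(4M^2)\ge\gamma_0 .$$

For $s\in H_i$, the density of $K_{ij}(s,\cdot)$ is at least $h_1/(2M)$ on $C_{h_1}$, and at most $M/h_1\le1/\gamma_0$ everywhere. This gives (3) with $\lambda_{ij}=\theta_j(\cdot\mid C_{h_1})$.

These conclusions hold outside a $\nu_i$-null set of $s$. On that set, redefine the kernel as $K_{ij}(s_0,\cdot)$ for a nonexceptional $s_0\in H_i$. The same argument, with the same $q$, applies to $K_{ji}$. $\square$

Under (2) and (3), the Markov distribution on the tree forgets its past at a geometric rate. We need it to be forgotten exactly, on all branches at once, within a distance that does not depend on the degrees. We start from the splitting technique of Nummelin (1978) and Athreya and Ney (1978), and add a final step that forces regeneration.

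**Lemma 6.** *Let $\sigma$ be $\gamma$-regenerative on a rooted tree, with $\gamma<1$. Put $p=\gamma^2$, choose an integer $k$ with $2(1-p)^k\le p$, and let $\ell=4k+2$. For a vertex $v$, let $\mathcal D_v$ be its descendants at distances $1,\dots,\ell$. The values on $\mathcal D_v$ can be generated as Borel functions of $\tilde c_v$ and a random seed $U_v$ so that the following hold.*

*(a) The values at distance $\ell$ are functions of $U_v$ alone.*

*(b) If $\tilde c_v\sim\sigma_v$ is independent of $U_v$, every edge $\{i,j\}$ in $\{v\}\cup\mathcal D_v$ has distribution $\sigma_{ij}$.*

*(c) The seed contains a bit $\beta_v$ that equals one with probability $p$. In the setting of (b), given $\tilde c_v=s$ and $\beta_v=1$, the value at each child $j$ of $v$ has distribution $K^+_{vj}(s,\cdot):=K_{vj}(s,\cdot\mid H_j)$ and is independent of the values at the children of $j$.*

*Proof.* A *stage* at a vertex $i$ takes $\tilde c_i=s$ and a bit as input, and generates the next two levels. It uses two coins. If the bit is one, both show heads. If the bit is zero, they are drawn as two independent coins with heads probability $\gamma$, conditioned on not both showing heads. Then, with fresh randomness for each draw:

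- Each child $j$ is drawn from $K^+_{ij}(s,\cdot)$ if the first coin shows heads, and from $(K_{ij}-\gamma K^+_{ij})(s,\cdot)/(1-\gamma)$ otherwise.
- If $\tilde c_j\in H_j$, each child $l$ of $j$ is drawn from $\lambda_{jl}$ if the second coin shows heads, and from $(K_{jl}(\tilde c_j,\cdot)-\gamma\lambda_{jl})/(1-\gamma)$ otherwise. If $\tilde c_j\notin H_j$, it is drawn from $K_{jl}(\tilde c_j,\cdot)$.

These are distributions by (2) and (3). If the bit is one, the values at the grandchildren do not depend on $s$. If the bit is Bernoulli($p$) and independent of the input, the two coins are independent, and each downward path follows the kernels $K$.

Starting at $v$, run $2k$ rounds of stages. Use independent Bernoulli($p$) bits, one per round, each shared by all stages in its round. The first of them is $\beta_v$, which gives (c). In the setting of (b), every downward path to depth $4k$ is a Markov chain with the required edge distributions.

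Let $F$ be the event that the first $k$ bits are all zero. Outside $F$, the values at depth $4k$ are functions of the seed alone. For a vertex $i$ at depth $4k$, let $f_i(s)=\mathbb P(F\mid\tilde c_i=s)$, computed in the setting of (b). Let $u$ be the ancestor of $i$ at depth $2k$. Since $F$ and $\tilde c_i$ are conditionally independent given $\tilde c_u$, a version of $f_i$ is obtained by applying $2k$ reversed kernels to $\mathbb P(F\mid\tilde c_u)$.

By (2) and (3), two consecutive reversed kernels dominate $p$ times a fixed distribution. They therefore contract oscillation by the factor $1-p$. The function $f_i$ has mean $(1-p)^k$ and oscillation at most $(1-p)^k$, so $f_i\le p$.

Now run a last stage at each such $i$. On $F$, set its bit to one. Outside $F$, set it to one with probability $(p-f_i(\tilde c_i))/(1-f_i(\tilde c_i))$. Given $\tilde c_i$, this bit equals one with probability exactly $p$, which completes (b). On $F$ the output at depth $\ell$ ignores $\tilde c_i$. Outside $F$ the value $\tilde c_i$ is already a function of the seed. This proves (a), where $U_v$ collects all the randomness used. $\square$

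### 2.3. The Sharp Bound

**Theorem 1.** *For every $\alpha\in(0,1)$ and $\delta\in(0,1]$ there are constants $w$ and $\kappa$ such that the following hold for every tree cover, all consistent $\delta$-nondegenerate marginals with losses in $[0,1]$, and every $\boldsymbol x\in\mathbb R^N$.*

*(a) $\ \mathrm{WCVaR}(\boldsymbol x)-2B_w(\boldsymbol x)\le\mathrm{WVaR}(\boldsymbol x)\le\mathrm{WCVaR}(\boldsymbol x)$.*

*(b) If each $\theta_i$ with $x_i\ne0$ has a Lebesgue density at most $1/\delta$, and $\|\boldsymbol x\|_1\ge\kappa B_w(\boldsymbol x)$, then*

$$\mathrm{WVaR}(\boldsymbol x)=\mathrm{WCVaR}(\boldsymbol x).$$

*Proof.* Let $\gamma=\gamma_0/3$, take $\ell$ from Lemma 6, and set

$$w=2\ell,\qquad D=\frac1{\gamma^2\delta},\qquad \kappa=\frac{\ell}{\gamma^3}\Big(5+\max\{180D^2,\ n_0(2D)\}\Big).$$

Assume $\boldsymbol x\neq\boldsymbol 0$ and write $B=B_w(\boldsymbol x)$.

We may add dummy assets with constant loss zero and weight zero. This affects neither the risk measures nor nondegeneracy. Join the components of $\mathcal G$ into a tree by dummy paths longer than $2w$. Attach one more dummy path and root the tree at its free end. The value of $B$ is unchanged. Choose the length of the last path so that the vertices at depths congruent to $1$ modulo $\ell$ have total absolute weight at least $\|\boldsymbol x\|_1/\ell$.

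In Steps 1 and 2, $\sigma$ is any $\gamma$-regenerative family and $m$ is the mean of $S$ under it.

**Step 1: Bounded error.** Call a vertex an *anchor* if its depth is a multiple of $\ell$. For an anchor $v$ other than the root, let $v^-$ be the anchor $\ell$ levels above it. The sets $\mathcal D_v$ of the anchors partition the nonroot vertices. Generate their values by Lemma 6. Then $\tilde c_v$ is a function of $U_{v^-}$, so the values on $\mathcal D_v$ are functions of $(U_{v^-},U_v)$. For the root they are functions of its own seed.

Call a coupling of the seeds *admissible* if $U_{v^-}$ and $U_v$ are independent for each nonroot anchor $v$. By induction on depth, every admissible coupling produces the marginals $\sigma$.

Let $g_v(U_{v^-},U_v)\in\mathbb R^d$ be Borel functions whose coordinates have oscillation at most $\sum_{j\in\mathcal D_v}|x_j|$. We claim that, for every $\varepsilon>0$, some admissible coupling satisfies

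$$\Big\|\sum_v(g_v-\mathbb Eg_v)\Big\|_\infty\le2dB+\varepsilon\quad\text{a.s.} \tag{7}$$

Call an anchor odd or even according to the parity of its depth divided by $\ell$. Let $G_v=g_v+\sum_{u:\,u^-=v}g_u$. Its coordinates have oscillation at most $B$. It depends only on $U_v$ and on seeds of the opposite parity. For odd $v$, let $\bar G_v(U_v)$ be the result of integrating out the even seeds.

First use Lemma 2 to couple the odd seeds so that $\sum_{v\text{ odd}}\bar G_v$ is within $dB+\varepsilon/2$ of its mean. Then, conditionally on the odd seeds, use it to couple the even seeds so that $\sum_{v\text{ even}}G_v=\sum_vg_v$ is within $dB+\varepsilon/2$ of its conditional mean. Each even seed has its prescribed distribution given the odd seeds, so the coupling is admissible. The conditional mean equals $\mathbb Eg_{\rm root}+\sum_{v\text{ odd}}\bar G_v$. This proves (7).

Taking $g_v=\sum_{j\in\mathcal D_v}x_j\tilde c_j$ gives a joint distribution with marginals $\sigma$ and

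$$|S-m|\le2B+\varepsilon\quad\text{a.s.} \tag{8}$$

**Step 2: Zero error with approximate marginals.** Assume the hypotheses of (b). Call a child $j$ of an anchor $v$ *free* if $x_j\ne0$, $\tilde c_v\in H_v$ and $\beta_v=1$. By (2), $\sigma_v(H_v)\ge\gamma$. Thus each child of an anchor with $x_j\ne0$ is free with probability at least $\gamma^3$.

For free $j$, let $\mu_j=K^+_{vj}(\tilde c_v,\cdot)$, with mean $m_j$ and variance $V_j$. By (2) and (3), its Lebesgue density is at most $D$. Hence $V_j\ge1/(12D^2)$.

Let $L=\sum_{j\text{ free}}|x_j|$, and let $\bar S$ be $S$ with every free $\tilde c_j$ replaced by $m_j$. Under any admissible coupling, $\mathbb E\bar S=m$ and $\mathbb EL\ge\gamma^3\kappa B/\ell$. Apply (7) to the pair $(\bar S,L)$, with $d=2$ and $\varepsilon=B$. We obtain an admissible coupling under which

$$|\bar S-m|\le5B,\qquad L\ge\max\{180D^2,n_0(2D)\}\,B\quad\text{a.s.}$$

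Condition on all the seeds. Put $\tau=(m-\bar S)/L$, so that $|\tau|\le1/(36D^2)$. For free $j$ define

$$\mu_j'(dt)=\Big(1+\tau\,\mathrm{sgn}(x_j)\,\frac{t-m_j}{V_j}\Big)\mu_j(dt).$$

This is a distribution with mean $m_j+\tau\,\mathrm{sgn}(x_j)$, and $\frac23\mu_j\le\mu_j'\le\frac43\mu_j$.

Since $B\ge\|\boldsymbol x\|_\infty$, Lemma 4 gives a coupling of the $\mu_j'$ with constant weighted sum. Such couplings form a nonempty compact set, with closed graph as a function of the marginals. One can therefore be selected measurably (Kuratowski and Ryll-Nardzewski 1965). Redraw the free values from it. The resulting joint distribution $\pi$ has $S=\bar S+\tau L=m$ a.s.

An edge has at most one free endpoint. By Lemma 6(c), redrawing that endpoint from $\mu_j$ would leave the distribution of the edge unchanged. We used $\mu_j'$ instead, so $\frac23\sigma_r\le\pi_r\le\frac43\sigma_r$. Thus $\pi$ satisfies (1).

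**Step 3: Conclusion.** Let $\pi$ now be any $a$-tail, and let $\varepsilon\in(0,1)$. Apply Lemma 5 to the $b$-tail $\pi^\varepsilon$ of Lemma 1(c). This gives a $\gamma_0$-regenerative family $\nu$ with $b\nu_r\le\theta_r$, where $b>a$. Its mean loss is $m\ge\mathbb E_\pi S-\varepsilon\|\boldsymbol x\|_1$.

By (8) and Lemma 1(b), $\mathrm{WVaR}(\boldsymbol x)\ge m-2B-\varepsilon$. Letting $\varepsilon\to0$ and taking the supremum over $\pi$ proves (a).

For (b), consider a consistent family $\sigma$ with $\frac12\nu_r\le\sigma_r\le\frac32\nu_r$. Its conditional kernels can be chosen between $K_{ij}/3$ and $3K_{ij}$, where $K_{ij}$ are the kernels of $\nu$. Hence $\sigma$ is $\gamma$-regenerative, and Step 2 verifies the hypothesis of Lemma 3. So there is a $b$-tail with $S=m$ a.s., and $\mathrm{WVaR}(\boldsymbol x)\ge m$. The same limit and supremum prove (b). $\square$

We add three comments.

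(a) The marginals may differ from edge to edge, and the degrees are unrestricted. For the series cover, $B_w(\boldsymbol x)\le(2w+1)\|\boldsymbol x\|_\infty$. The gap for the unweighted sum is then bounded independently of $N$. With densities as in part (b), it is zero for all $N\ge\kappa(2w+1)$.

(b) The family $(\theta_{ij})$ is itself $\delta$-regenerative. Under the hypotheses of part (b), Step 2 and Lemma 3 therefore give a member of $\Theta$ under which $S$ is constant. This is joint mixability subject to overlapping marginals.

(c) The proof gives $w=O\big((a\delta)^{-16}\log(2/(a\delta))\big)$, and $\kappa$ is larger still. We have not optimized these constants, and they are too large to certify equality at practical portfolio sizes.

## 3. Bounds for Regular Covers and Unbounded Losses

### 3.1. Regular Covers

Local weight controls the gap for every regular cover, and no bound can avoid it.

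**Theorem 2.** *Let the cover be regular, let $\boldsymbol x\in\mathbb R^N$, and let $w\ge1$ be an integer.*

*(a) For all consistent $\delta$-nondegenerate marginals with losses in $[0,1]$,*

$$\Gamma(\boldsymbol x)\le\frac{\|\boldsymbol x\|_1}{\alpha(1-\alpha)\delta^3w}+2B_{w+1}(\boldsymbol x).$$

*(b) If all subsets have size at most $J$, there are consistent marginals with losses in $\{0,1\}$ that are $\delta$-nondegenerate for $\delta=(a\alpha/(20w))^J$ and satisfy $\Gamma(\boldsymbol x)\ge B_w(\boldsymbol x)/5$.*

*Proof.* (a) We combine the shifting method of Baker (1994) with a known property of layers in chordal graphs (see Brandstädt et al. 1999). In each component of $\mathcal G$, choose a root and divide the vertices into layers by distance from it. Choose $t$ uniformly from $\{0,\dots,w-1\}$, and put layer $j$ in band $\lfloor(j+t)/w\rfloor$. A *piece* is a connected component of the subgraph induced by a band. It is odd or even according to its band.

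Every piece lies in a ball of radius $w+1$. This is clear if its band contains the root. Otherwise, let the band begin at layer $j\ge1$, and let $Q$ be the set of neighbors of the piece in layer $j-1$. By following shortest paths to the root, every vertex of the piece reaches $Q$ within $w$ steps. It remains to see that $Q$ is a clique. If two of its vertices were nonadjacent, we could join them by a shortest path through the piece and by a shortest path through layers $0,\dots,j-2$. These paths would form a chordless cycle of length at least four.

Each $\mathcal J_r$ is a clique and so meets at most two consecutive layers. With probability at most $1/w$, its two layers $\mathcal J',\mathcal J''$ fall into pieces of opposite parity. Otherwise it lies in one piece.

Since $\Gamma\le\|\boldsymbol x\|_1$, we may assume that $1/(\alpha a\delta^3w)<1$. Take $\varepsilon$ strictly between these two numbers, an $a$-tail $\pi$, and $\nu=\pi^\varepsilon$. Given $t$, assign to each piece its marginal under $\nu$. Couple the odd pieces by Lemma 2, applied to their portfolio losses. Independently, do the same for the even pieces. For any $\eta>0$, averaging over $t$ gives a joint distribution $\pi'$ with

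$$S\ge\mathbb E_\pi S-\varepsilon\|\boldsymbol x\|_1-2B_{w+1}(\boldsymbol x)-\eta\quad\text{a.s.}$$

Nondegeneracy gives $\theta_{\mathcal J'}\otimes\theta_{\mathcal J''}\le\delta^{-3}\theta_r$. Therefore

$$\pi_r'\le\nu_r+\frac1w\,\nu_{\mathcal J'}\otimes\nu_{\mathcal J''}\le\Big(\frac{1-\varepsilon\alpha}a+\frac1{wa^2\delta^3}\Big)\theta_r .$$

The coefficient is less than $1/a$, so $\pi'$ is a $b$-tail for some $b>a$. Apply Lemma 1, and let $\eta$ and $\varepsilon$ decrease to their lower limits.

(b) Replacing $\tilde c_i$ by $1-\tilde c_i$ where necessary, assume $\boldsymbol x\ge\boldsymbol0$. Let $A$ be a ball of radius $w$ with center $o$ and weight $B=B_w(\boldsymbol x)>0$. Let $W$ be the weight outside $A$, and put $\eta=a\alpha/(10w)\le1/40$.

Define a joint distribution as follows. With probability $1-\eta$, all losses in $A$ equal one common Bernoulli($a/2$) variable, and all other losses equal one. With probability $\eta$, the losses are independent fair bits. Let the $\theta_r$ be its marginals. Their atoms have mass at least $\eta2^{-J}$, and univariate atoms have mass at least $\eta/2$. They are therefore $(\eta/2)^J$-nondegenerate.

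Averaging $S$ over the worst event of probability $a$ within the first scenario gives $\mathrm{WCVaR}\ge W+(1-\eta)B/2$.

Under every member of $\Theta$, adjacent losses differ with probability at most $\eta$. Hence $\mathbb P(\tilde c_i\ne\tilde c_o)\le w\eta$ for $i\in A$. By Markov's inequality,

$$\mathbb P\Big(\sum_{i\in A}x_i\tilde c_i>\frac B4\Big)\le\mathbb P(\tilde c_o=1)+4w\eta\le\frac a2+5w\eta\le a .$$

Thus $\mathrm{WVaR}\le W+B/4$, and $\Gamma\ge B/5$. $\square$

**Corollary 1.** *Fix $\alpha$. Consider a sequence of regular covers whose subsets have uniformly bounded size, and portfolios with $\|\boldsymbol x^n\|_1=1$. The following are equivalent.*

*(i) For every $\delta\in(0,1]$ and every sequence of consistent $\delta$-nondegenerate marginals with losses in $[0,1]$, $\Gamma(\boldsymbol x^n)\to0$.*

*(ii) For every $w$, $B_w(\boldsymbol x^n)\to0$.*

*Proof.* If (ii) holds, let $n\to\infty$ and then $w\to\infty$ in Theorem 2(a). If (ii) fails at some radius, apply Theorem 2(b), where $\delta$ does not depend on $n$. $\square$

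With equal weights, (ii) holds for all regular covers of bounded degree and fails for the star cover. The next two examples show that the restrictions on the covers cannot be dropped.

**3.1.1. Example: Exact equality fails beyond trees.** Let $\alpha\ge5/8$ and $\varepsilon=1/30$. Call a loss *low* if it lies in $[0,\varepsilon]$ and *high* if it lies in $[1-\varepsilon,1]$. Let $\mu$ be uniform on the union of these intervals.

Take main assets $1,\dots,4n$, and an auxiliary asset $z=z_{ij}$ for each pair with $1\le j-i\le3$. The windows $\{i,\dots,i+3\}$ and the triples $\{i,j,z_{ij}\}$ form a regular cover of bounded degree. Give weight $2$ to each auxiliary asset, weight $1$ to assets $4,8,\dots,4n$, and weight $0$ to the rest.

Define $\pi^\circ$ by choosing uniformly one of the six high–low patterns of period four with two highs per period. Make every auxiliary loss high, and draw all values independently and uniformly in their intervals. Prescribe $\mu^{\otimes4}$ on each window, and on each triple prescribe

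$$\theta_{ijz}=a\pi^\circ_{ijz}+(\mu\otimes\mu-a\pi^\circ_{ij})\otimes\mathrm{Unif}[0,\varepsilon].$$

The density of $\pi^\circ_{ij}$ with respect to $\mu\otimes\mu$ is $2/3$ or $4/3$. These marginals are therefore consistent and $\frac12$-nondegenerate, and their univariate densities are at most $30$. On a window, $\pi^\circ$ has density at most $8/3$ with respect to $\mu^{\otimes4}$, so $\pi^\circ$ is an $a$-tail.

Let $\pi$ be any $a$-tail, and let $p_z$ be its probability that $z$ is low. Where $z$ is high we have $\pi_{ijz}\le\pi^\circ_{ijz}$. So $\pi_{ijz}$ arises from $\pi^\circ_{ijz}$ by moving mass $p_z$ to the region where $z$ is low. This lowers the mean of $\tilde c_z$ by at least $(1-2\varepsilon)p_z$ and raises the mean of $\tilde c_j$ by at most $p_z$. Charging each weighted main asset $j$ to $z_{j-1,j}$ gives

$$\mathbb E_\pi S\le\mathbb E_{\pi^\circ}S-(1-4\varepsilon)\sum_zp_z .$$

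Every $a$-tail of maximal mean thus has all auxiliary losses high, and has the pair marginals $\pi^\circ_{ij}$. The number of highs in each window then has mean two and variance zero, so the pattern has period four. The weighted main assets are all high or all low, each with probability $1/2$. The values of $S$ in these two cases differ by at least $n(1-2\varepsilon)-24n\varepsilon>0$.

If both risk measures equaled $m$, there would be $a$-tails supported on $\{S\ge m-\eta\}$ for every $\eta>0$. A weak limit would be an $a$-tail of maximal mean with $S$ constant, which we have excluded. Hence $\Gamma>0$ for every $n$, although $B_w/\|\boldsymbol x\|_1\to0$ for every $w$.

**3.1.2. Example: Asymptotic equivalence fails for irregular covers.** Take the edges of cubic expander graphs with edge expansion at least a constant $h>0$, and let $x_i=1/N$. Then $B_w\le4^w/N\to0$. Use the distribution in the proof of Theorem 2(b), with $A$ the whole vertex set and $\eta$ a small constant.

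Under any member of $\Theta$, the expected number of edges with unequal endpoints is at most $\eta N$. That number is always at least $hN\min(S,1-S)$. Since $\mathbb I\{S>1/4\}\le S+3\min(S,1-S)$, we get

$$\mathbb P(S>1/4)\le a/2+\eta+3\eta/h\le a$$

for small $\eta$. Also $\mathrm{WCVaR}\ge(1-\eta)/2$. So $\Gamma\ge1/5$ for all $N$.

### 3.2. Unbounded Losses

For trees, asymptotic equivalence holds under much weaker assumptions on the marginals. The *maximal correlation* of a bivariate distribution is the supremum of $\mathrm{Corr}(f(\tilde c_i),g(\tilde c_j))$ over square-integrable $f,g$. For a Gaussian copula it is at most the absolute value of the correlation parameter (Gebelein 1941). For a finite table it is less than one whenever the bipartite graph of positive entries is connected (Witsenhausen 1975).

**Theorem 3.** *Consider a tree cover with consistent marginals. Suppose that all variances are at most one, every $\theta_{ij}$ has maximal correlation at most $\rho<1$, and $\|\boldsymbol x\|_1=1$. For every $\varepsilon\in(0,1)$ and integer $w\ge1$,*

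$$\Gamma(\boldsymbol x)\le\frac1{\sqrt a}\left(\varepsilon+\sqrt{\frac{B_w(\boldsymbol x)+e^{-\varepsilon a(1-\rho)w}}{\varepsilon\alpha}}\right).$$

*In particular, for fixed $\alpha$ and $\rho$, condition (ii) of Corollary 1 implies $\Gamma\to0$.*

*Proof.* Center the losses under $\theta$. Take an $a$-tail $\pi$ and let $\nu=\pi^\varepsilon$. All second moments under $\pi$ and $\nu$ are at most $1/a$. Hence $\mathbb E_\nu S\ge\mathbb E_\pi S-\varepsilon/\sqrt a$.

On an edge, let $f(\tilde c_i)$ and $g(\tilde c_j)$ have mean zero and variance one under $\nu$. Since $\theta_i\ge a\nu_i$ and $\theta_j\ge a\nu_j$, their variances under $\theta$ are at least $a$. Therefore

$$\mathbb E_\nu(f-g)^2\ge\varepsilon\,\mathrm{Var}_\theta(f-g)\ge\varepsilon(1-\rho)(\mathrm{Var}_\theta f+\mathrm{Var}_\theta g)\ge2\varepsilon a(1-\rho).$$

So $\nu_{ij}$ has maximal correlation at most $\rho'=1-\varepsilon a(1-\rho)$.

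Let $\pi'$ be the Markov distribution on $\mathcal G$ with the marginals $\nu_r$ and independent components. Conditional expectation across an edge contracts centered functions in $L^2$ by the factor $\rho'$. Thus

$$\mathrm{Var}_{\pi'}S\le\frac1a\sum_{i,j}|x_ix_j|(\rho')^{\mathrm{dist}(i,j)}\le\frac{B_w(\boldsymbol x)+(\rho')^w}a=:V.$$

For $t>\sqrt{V/(\varepsilon\alpha)}$, Chebyshev's inequality gives $\pi'(S\ge\mathbb E_\nu S-t)>1-\varepsilon\alpha$. Since $\pi'$ is a $b$-tail with $b=a/(1-\varepsilon\alpha)$, Lemma 1 completes the proof. $\square$

## 4. Robust Portfolio Optimization

Minimizing worst-case VaR is in general a nonconvex problem. Theorem 1 shows that limits on local weight remove the nonconvexity, approximately or exactly.

**Corollary 2.** *In the setting of Theorem 1, let $\mathcal X$ be a nonempty compact convex set of portfolios with $\sum_ix_i=1$ and $B_w(\boldsymbol x)\le\bar B$. Let $\boldsymbol x^*$ minimize $\mathrm{WCVaR}$ over $\mathcal X$. Then*

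$$\mathrm{WVaR}(\boldsymbol x^*)\le\inf_{\boldsymbol x\in\mathcal X}\mathrm{WVaR}(\boldsymbol x)+2\bar B .$$

*If all univariate densities are at most $1/\delta$ and $\bar B\le1/\kappa$, then $\mathrm{WVaR}$ is convex on $\mathcal X$, and the two risk measures have the same minimizers and optimal value.*

*Proof.* For $\boldsymbol x\in\mathcal X$, we have $\mathrm{WVaR}(\boldsymbol x^*)\le\mathrm{WCVaR}(\boldsymbol x)\le\mathrm{WVaR}(\boldsymbol x)+2\bar B$. Since $\|\boldsymbol x\|_1\ge1$, the second statement follows from Theorem 1(b). $\square$

For finite tables and polyhedral $\mathcal X$, the linear program of Doan et al. (2015) computes $\boldsymbol x^*$. Fix $\alpha$, $\delta$ and the maximum degree of the tree, and limit positions to $O(1/N)$. That program then also solves the robust VaR problem to within $O(1/N)$.

### 4.1. Example: Series Cover with Uniform Marginals

The VaR experiment of Doan et al. (2015, Section 3.2.1) considers the sum of $N$ uniform losses on $[0,1]$ whose consecutive pairs are independent. Theorem 1(b) applies with $\delta=1$. For each fixed $\alpha$, their CVaR bound is therefore the sharp VaR bound for all sufficiently large $N$.

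Here the gap is also small for every $N\ge2$. Let $\alpha>1/2$ and $s=\sqrt{2a}$. Then

$$N-\lceil N/3\rceil s\ \le\ \mathrm{WVaR}\ \le\ \mathrm{WCVaR}\ \le\ N-\frac{(N-1)s}3-\frac a2 .$$

For the upper bound, write $S=\sum_{i<N}(\tilde c_i+\tilde c_{i+1})/2+(\tilde c_1+\tilde c_N)/2$ and use subadditivity. Each average of a consecutive pair has CVaR $1-s/3$, and each single loss has CVaR $1-a/2$.

For the lower bound, take $s'\in(s,1)$ and let $(Y_0,Y_1,Y_2)$ be uniform on $\{\boldsymbol y\ge\boldsymbol 0:y_0+y_1+y_2=s'\}$. Set $\tilde c_i=1-Y_{i\bmod3}$. Each consecutive pair is uniform on a triangle of area $b=(s')^2/2>a$. This defines a $b$-tail with $S\ge N-\lceil N/3\rceil s'$. Apply Lemma 1(b) and let $s'\downarrow s$.

At $\alpha=0.95$, the sharp bound per asset thus tends to about $0.895$. With univariate information alone it is $0.975$.

## 5. Conclusion

For bounded losses with nondegenerate overlapping marginals, the gap between worst-case VaR and worst-case CVaR is governed by the local weight of the portfolio. On regular covers with subsets of bounded size, vanishing local weight is necessary and sufficient for asymptotic equivalence across all such marginals. On tree covers with bounded univariate densities, a small enough local share makes the two measures equal.

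Two questions remain. We have not determined the smallest constants in Theorem 1, and in particular we do not know the smallest $N$ that gives equality in Section 4.1. We also do not know whether exact equality holds for bounded continuous losses with Gaussian copulas, where Theorem 3 gives only asymptotic equivalence.

## Appendix A: Proof of Lemma 2

Round the values of the $g_j$ to a fine grid. It then suffices to prove the bound $dB$ for maps with finitely many values. Let $p_{jy}=\mathbb P(g_j(U_j)=y)$.

Suppose that more than $d$ of the distributions $p_j$ are not point masses. By a dimension count, there is a nonzero array $e$, supported on the positive entries of $p$, with $\sum_ye_{jy}=0$ for each $j$ and $\sum_{j,y}e_{jy}y=0$. The nonnegative arrays $p+te$ form a segment with $p$ in its interior. Replace $p$ by a random endpoint of this segment, chosen to have expectation $p$. This preserves $\sum_{j,y}p_{jy}y$ and removes a positive entry.

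After finitely many steps, at most $d$ of the $p_j$ are not point masses. Draw $y_j$ from the final $p_j$, and then draw $U_j$ from its prescribed distribution conditioned on $g_j(U_j)=y_j$. The expectation of $p$ never changed, so each $U_j$ has the correct distribution. Each coordinate of $\sum_jy_j$ differs from the preserved mean by at most $dB$. The direction $e$ can be chosen as a function of the support of $p$, so the construction is measurable in any parameter. $\square$

## Appendix B: Proof of Lemma 4

Discard zero weights and scale so that $\|\boldsymbol x\|_\infty=1$. Greedily divide the assets into $n\ge n_0/3$ groups, each of total absolute weight in $[1,3]$. Within a group, couple the terms $x_i\tilde c_i$ comonotonically. Their quantile functions add, so the quantile function of the group total $Y_j$ increases at rate at least $1/D$. Thus $Y_j$ has a density at most $D$, supported on an interval of length $3$. It suffices to couple the $Y_j$ with a constant sum.

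We apply Lemma 3 to the simple partition of $Y_1,\dots,Y_n$. A member of $\mathcal V$ consists of densities $f_j\le2D$ on intervals of length $3$, whose means add up to $m$. Let $f$ be their convolution, and let $f_{-j}$ be the convolution with $f_j$ omitted. Condition independent variables with these densities on having sum $m$. The $j$th marginal density becomes

$$f_j(y)\,\frac{f_{-j}(m-y)}{f(m)} .$$

It remains to show that $f(m)>0$ and that this ratio tends to one as $n\to\infty$, uniformly in $j$, in $y$ in the support, and in the densities. This follows from the classical local limit argument (see Statulevičius 1965), which we recall to make the uniformity clear.

The variances lie in $[1/(48D^2),9/4]$. The characteristic functions satisfy $\int|\phi_j|^2\le4\pi D$ by Plancherel's theorem. For some $c=c(D)>0$ they also satisfy

$$|\phi_j(t)|\le\exp\big(-c\min(t^2,1)\big). \tag{9}$$

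Indeed, $1-|\phi_j(t)|^2=\mathbb E[1-\cos(tZ)]$, where $Z$ has density at most $2D$ on $[-3,3]$. Put $\eta=1/(24D)$. For $t\ne0$, the points $z\in[-3,3]$ with $\mathrm{dist}(tz,2\pi\mathbb Z)\le\eta\min(|t|,1)$ have Lebesgue measure at most $6\eta$. So $Z$ avoids them with probability at least $1/2$, which gives (9).

Let $V$ be the total variance, which has order $n$. By Lyapunov's theorem, the characteristic function of the standardized sum tends to $e^{-t^2/2}$ along any sequence of such families. By (9), it is dominated by a fixed Gaussian function on $|t|\le\sqrt V$. Its absolute integral over the complement is at most $4\pi D\sqrt V e^{-c(n-2)}$. Fourier inversion now gives

$$\sup_z\Big|\sqrt{2\pi V}\,f(m+z)-e^{-z^2/(2V)}\Big|\longrightarrow0,$$

uniformly over the densities. The same holds for $f_{-j}$, with its own mean and variance. That variance differs from $V$ by at most $9/4$, and $m-y$ lies within $3$ of that mean. Hence the ratio tends to one uniformly. For large $n_0$ it lies in $[2/3,4/3]$, and Lemma 3 applies. $\square$

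## References

Athreya, K. B., P. Ney. 1978. A new approach to the limit theory of recurrent Markov chains. *Transactions of the AMS* **245** 493–501.

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* **41** 153–180.

Beck, J., T. Fiala. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* **3** 1–8.

Beeri, C., R. Fagin, D. Maier, M. Yannakakis. 1983. On the desirability of acyclic database schemes. *Journal of the ACM* **30** 479–513.

Bernard, C., L. Rüschendorf, S. Vanduffel, R. Wang. 2017. Risk bounds for factor models. *Finance and Stochastics* **21** 631–659.

Brandstädt, A., V. Chepoi, F. Dragan. 1999. Distance approximating trees for chordal and dually chordal graphs. *Journal of Algorithms* **30** 166–184.

De Vecchi, C., M. Nendel, S. Vanduffel. 2026. Hidden dependence and aggregate tail risk. arXiv:2606.30193.

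Dhara, A., B. Das, K. Natarajan. 2021. Worst-case expected shortfall with univariate and bivariate marginals. *INFORMS Journal on Computing* **33** 370–389.

Doan, X. V., X. Li, K. Natarajan. 2015. Robustness to dependency in portfolio optimization using overlapping marginals. *Operations Research* **63** 1468–1488.

Embrechts, P., G. Puccetti. 2010. Bounds for the sum of dependent risks having overlapping marginals. *Journal of Multivariate Analysis* **101** 177–190.

Embrechts, P., B. Wang, R. Wang. 2015. Aggregation-robustness and model uncertainty of regulatory risk measures. *Finance and Stochastics* **19** 763–790.

Gebelein, H. 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* **21** 364–379.

Kellerer, H. G. 1964. Verteilungsfunktionen mit gegebenen Marginalverteilungen. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **3** 247–270.

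Kuratowski, K., C. Ryll-Nardzewski. 1965. A general theorem on selectors. *Bulletin de l'Académie Polonaise des Sciences* **13** 397–403.

Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **43** 309–318.

Padmanabhan, D., K. Natarajan. 2021. Tree bounds for sums of Bernoulli random variables: A linear optimization approach. *INFORMS Journal on Optimization* **3** 23–45.

Puccetti, G., L. Rüschendorf. 2012. Bounds for joint portfolios of dependent risks. *Statistics & Risk Modeling* **29** 107–132.

Puccetti, G., L. Rüschendorf. 2014. Asymptotic equivalence of conservative value-at-risk- and expected shortfall-based capital charges. *Journal of Risk* **16**(3) 3–22.

Puccetti, G., B. Wang, R. Wang. 2013. Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance: Mathematics and Economics* **53** 821–828.

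Rüschendorf, L. 1991. Bounds for distributions with multivariate marginals. *Stochastic Orders and Decision under Risk*, IMS Lecture Notes–Monograph Series **19**, 285–310.

Statulevičius, V. A. 1965. Limit theorems for densities and asymptotic expansions for distributions of sums of independent random variables. *Theory of Probability and Its Applications* **10** 582–595.

Vorob'ev, N. N. 1962. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* **7** 147–163.

Wang, B., R. Wang. 2015. Extreme negative dependence and risk aggregation. *Journal of Multivariate Analysis* **136** 12–25.

Wang, B., R. Wang. 2016. Joint mixability. *Mathematics of Operations Research* **41** 808–826.

Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* **28** 100–113.

Zymler, S., D. Kuhn, B. Rustem. 2013. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming* **137** 167–198.
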